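\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.5in]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title[Concentration for random operator compressions]{A short proof of concentration of measure for random operator compressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ng and Walters used the spectral gap of the Kac walk to show that the spectral distribution of a Hermitian matrix, compressed to order $k$ by a Haar distributed rotation, concentrates in Kolmogorov distance. We give an elementary proof that needs no Markov chain and yields the stronger tail bound $2ke^{-2kt^2}$. By Sylvester's law of inertia, eigenvalues can be counted in a basis of independent vectors instead of an orthonormal one, and replacing one vector changes the count by at most one. The same proof covers compression by any real matrix with independent columns. A separate short argument improves their bound for the longest increasing subsequence of a walk drawn from the invariant measure of the half-filled asymmetric exclusion process.
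\end{abstract}
\maketitle

\section{Introduction}
Chatterjee and Ledoux \cite{ChatLed} showed that when $k$ is large, most $k\times k$ principal submatrices of a Hermitian matrix have nearly the same spectral distribution. Ng and Walters \cite[Theorem 4.1]{NgWalters} proved the corresponding theorem for compression by a random element of $SO(n)$. Their proof starts from the spectral gap of the Kac walk, itself a substantial theorem \cite{CarlenCarvalhoLoss,Maslen}, and iterates the Poincar\'e inequality to obtain exponential tails. Meckes and Meckes \cite{MeckesMeckes,MeckesMeckes2} had treated the same model through concentration on Grassmannians and compact groups. Their bounds are in Wasserstein distance and depend on the spectrum of the matrix. In related work, Chatterjee \cite{Chatterjee} used the mixing of random reflections to prove spectral concentration for sums of randomly rotated matrices.

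The purpose of this paper is to prove the theorem of Ng and Walters, with a better bound, from a dimension count and the bounded differences inequality. Combining that inequality with eigenvalue interlacing is a known technique for matrices built from independent pieces, and the work of Guntuboyina and Leeb \cite{GuntLeeb} is the closest to ours in method. What we add is the observation that a Haar compression of order $k$ falls within its scope: after a congruence, which preserves the relevant eigenvalue count, there are $k$ independent inputs, each affecting one row and one column. The compression theorem is our first application and our main result. Our second application is to compression by a real matrix with independent columns, which includes the Gaussian model of \cite{NgWalters}. For completeness, we also treat the third model of that paper, the longest increasing subsequence of a walk under the invariant measure of the half-filled asymmetric exclusion process. There a two-to-one map takes the place of the spectral gap.

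\section{Overview of the argument}
For a Hermitian matrix $B$ of order $k$, let $N(B)$ be the number of its nonpositive eigenvalues, counted with multiplicity. The empirical spectral distribution function of a random Hermitian matrix $A$ of order $k$, and its mean, are
$$
F_A(x):=\frac{N(A-xI)}{k},\qquad F(x):=\E F_A(x).
$$
Both are nondecreasing and right continuous. The linear algebra we need comes from the formula
$$
N(B)=\max\{\dim V:\ V\text{ a subspace of }\mathbb{C}^k,\ v^*Bv\leq 0\text{ for all }v\in V\}.
$$
Indeed, the eigenvectors with nonpositive eigenvalues span an admissible $V$, and a subspace of larger dimension contains a nonzero vector in the span of the eigenvectors with positive eigenvalues. Two classical facts follow.
\begin{enumerate}
\item[(a)] (Sylvester's law of inertia.) If $T$ is invertible, then $N(T^*BT)=N(B)$. This holds because $V\mapsto TV$ matches up the admissible subspaces.
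\item[(b)] (Cauchy interlacing.) If Hermitian matrices $B$ and $B'$ differ only in row $i$ and column $i$, then $|N(B)-N(B')|\leq 1$. This holds because an admissible subspace for either matrix, intersected with the hyperplane $\{v_i=0\}$, is admissible for the other.
\end{enumerate}

Now suppose that $A=U^*GU$, where $G$ is Hermitian and $U$ has $k$ orthonormal columns. By (a), the number of eigenvalues of $A$ in $(-\infty,x]$ can be read from the matrix of the form $G-xI$ in \emph{any} basis of the range of $U$. A uniformly random subspace has a basis of independent Gaussian vectors, and by (b) each of them can change the count by at most one. The next two sections turn this into a proof.

\section{Eigenvalue counts with independent inputs}
We begin with McDiarmid's bounded differences inequality. Its standard proof is short, so we include it.

\begin{lem}[\cite{McDiarmid}]\label{bd}
Let $f=f(z_1,\dots,z_k)$ be a bounded Borel function of independent random vectors, and suppose that changing any one argument changes $f$ by at most $1/k$. Then for $t>0$, each of the events $\{f-\E f\geq t\}$ and $\{f-\E f\leq -t\}$ has probability at most $e^{-2kt^2}$.
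\end{lem}
\begin{proof}
Write $f-\E f=\sum_{i=1}^k\Delta_i$, where
$$
\Delta_i=\E(f\mid z_1,\dots,z_i)-\E(f\mid z_1,\dots,z_{i-1}).
$$
Fix $z_1,\dots,z_{i-1}$. By independence and the hypothesis, $\Delta_i$ is then a mean zero function of $z_i$ with values in an interval of length $1/k$. The function $\psi(s)=\log\E_{z_i}e^{s\Delta_i}$ has $\psi(0)=\psi'(0)=0$. Also $\psi''(s)\leq 1/(4k^2)$, since $\psi''(s)$ is the variance of an exponentially tilted distribution on the same interval. Hence $\psi(s)\leq s^2/(8k^2)$. Integrating out $z_k,\dots,z_1$ in turn gives $\E e^{s(f-\E f)}\leq e^{s^2/(8k)}$ for all real $s$. Apply Markov's inequality with $s=\pm4kt$.
\end{proof}

For a single $x$, the next result is the argument of Guntuboyina and Leeb \cite{GuntLeeb}. The passage to all $x$ is a variant of the usual Glivenko--Cantelli discretization, which is also used in \cite{ChatLed}.

\begin{thm}\label{general}
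Let $A$ be a random Hermitian matrix of order $k$, and let $z_1,\dots,z_k$ be independent random vectors. Suppose that for each $x\in\reals$ we have $kF_A(x)=N(B_x)$ almost surely, where $B_x$ is a Hermitian matrix of order $k$ whose $(i,j)$ entry is a Borel function of $z_i$ and $z_j$ alone. Then for all $t>0$,
\begin{equation}\label{gauss}
\Prob(\|F_A-F\|_\infty\geq t)\leq 2ke^{-2kt^2},
\end{equation}
and for all $r>0$,
\begin{equation}\label{expo}
\Prob\left(\|F_A-F\|_\infty\geq \frac1{\sqrt k}+r\right)\leq \sqrt k\,e^{-2r\sqrt k}.
\end{equation}
\end{thm}
\begin{proof}
Changing $z_i$ alters only row $i$ and column $i$ of $B_x$. By (b), Lemma \ref{bd} applies to $N(B_x)/k$. So for each $x$ and either sign,
\begin{equation}\label{point}
\Prob\big(\pm(F_A(x)-F(x))\geq t\big)\leq e^{-2kt^2}.
\end{equation}

If $\|F_A-F\|_\infty>t$, then by right continuity $|F_A(x)-F(x)|>t$ at some rational $x$. Since $F_A(x)$ is one of $0,1/k,\dots,1$, one of the following $2k$ events occurs:
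$$
\bigcup_{x\in\mathbb{Q}:\ F(x)<j/k-t}\{F_A(x)\geq j/k\},\qquad 1\leq j\leq k,
$$
$$
\bigcup_{x\in\mathbb{Q}:\ F(x)>j/k+t}\{F_A(x)\leq j/k\},\qquad 0\leq j<k.
$$
Because $F_A$ is monotone, the events within each of these countable unions are nested. The probability of the union is therefore the supremum of their probabilities, which is at most $e^{-2kt^2}$ by \eqref{point}. Thus $\Prob(\|F_A-F\|_\infty>t)\leq 2ke^{-2kt^2}$, and approaching $t$ from below gives \eqref{gauss}.

Finally, a probability is at most its square root. By \eqref{gauss}, the left side of \eqref{expo} is therefore at most
\begin{equation*}
\sqrt{2k}\,e^{-(1+r\sqrt k)^2}\leq\sqrt{2k}\,e^{-1-2r\sqrt k}\leq\sqrt k\,e^{-2r\sqrt k}.\qedhere
\end{equation*}
\end{proof}

\section{First Application: Compression by a Random Rotation}
We can now prove the main result. Its last assertion is Theorem 4.1 of \cite{NgWalters}.

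\begin{thm}\label{main}
Let $G$ be a real or complex Hermitian matrix of order $n$, and let $R$ be Haar distributed on $SO(n)$. For $1\leq k\leq n$, let $A$ be the upper left $k\times k$ block of $R^*GR$. Then \eqref{gauss} and \eqref{expo} hold. In particular, for all $r>0$,
\begin{equation}\label{NW}
\Prob\left(\|F_A-F\|_\infty\geq\frac1{\sqrt k}+r\right)\leq 12\sqrt k\exp\left(-r\sqrt{\frac{k}{32}}\right).
\end{equation}
\end{thm}
\begin{proof}
We realize $R$ in the standard way. Apply the Gram--Schmidt process to independent standard Gaussian vectors $z_1,\dots,z_n\in\reals^n$, which are almost surely linearly independent. Use the results as the columns of $R$, changing the sign of the last one if needed to make $\det R=1$. Applying a fixed $O\in SO(n)$ to all the $z_i$ preserves their joint law and turns $R$ into $OR$, so $R$ is Haar distributed.

Let $U$ consist of the first $k$ columns of $R$, so that $A=U^*GU$ and $U^*U=I$. Let $S$ have columns $z_1,\dots,z_k$. The columns of $S$ and of $U$ are bases of the same subspace, so $S=UT$ with $T$ invertible, and
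$$
T^*(A-xI)T=S^*(G-xI)S=:B_x.
$$
By (a), $kF_A(x)=N(B_x)$. The $(i,j)$ entry of $B_x$ is $z_i^*(G-xI)z_j$, so Theorem \ref{general} applies. The right side of \eqref{expo} is smaller than that of \eqref{NW}.
\end{proof}

\section{Second Application: Compression by a Matrix with Independent Columns}
When the columns are independent to begin with, no change of basis is needed.

\begin{thm}\label{columns}
Let $G$ be a Hermitian matrix of order $n$, let $S$ be a real random $n\times k$ matrix with independent columns, and let $A=S^*GS$. Then \eqref{gauss} and \eqref{expo} hold.
\end{thm}
\begin{proof}
Apply Theorem \ref{general} to the columns of $S$, with $B_x=S^*GS-xI$.
\end{proof}

Theorem 5.3 of \cite{NgWalters} concerns the case where $S$ has independent centered Gaussian entries of variance $1/\beta$. It bounds the left side of \eqref{expo} by $12\sqrt k\exp(-r\sqrt{k\mu/108})$, where $\mu$ is the rate of an auxiliary thermostat. Theorem \ref{columns} implies that bound for $0<\mu\leq432$.

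Some restriction on $\mu$ is necessary, because the law of $A$ does not depend on $\mu$. To see this, take $G=I$ and $2\leq k\leq n$. Then $F(0)=0$, so $F(x)\leq1/10$ for some $x>0$, while $F_A(x)=1$ with positive probability. The left side of \eqref{expo} is thus positive at $r=1/10$, whereas the bound in question tends to zero as $\mu\to\infty$.

\section{A Third Model: The Longest Increasing Subsequence under the Asymmetric Exclusion Process}
This section is independent of the preceding ones. Let $n=2m$ and $0<q<1$, and consider words $X\in\{0,1\}^n$ with exactly $m$ ones. The exclusion process of \cite{NgWalters} selects an adjacent pair uniformly at random. It turns $10$ into $01$ with probability $1-q/2$, and $01$ into $10$ with probability $q/2$. By detailed balance, its invariant measure has the well known form
$$
\pi(X)\propto\rho^{\,\mathrm{inv}(X)},\qquad \rho=\frac{q}{2-q},
$$
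where $\mathrm{inv}(X)$ counts the pairs $i<j$ with $X_i=1$ and $X_j=0$. The associated walk has heights $H_j=\sum_{i\leq j}(2X_i-1)$. Let $L_X$ be the greatest length of a nondecreasing subsequence of $H_1,\dots,H_n$.

\begin{thm}\label{lis}
If $n$ is even, $0<q<1$ and $X$ has law $\pi$, then for all $r>0$,
$$
\Prob(|L_X-\E L_X|\geq r)\leq 2e^{-(1-q)r}.
$$
\end{thm}
\noindent
For $q=1-c/n^\alpha$, this improves the bound $6\exp(-cr/(2n^\alpha))$ of \cite[Theorem 6.3]{NgWalters}.

\begin{proof}
Let $D$ be the number of ones in the first half of $X$. It is also the number of zeros in the second half. Define $\Phi(X)$ by moving the letter $X_{m+1}$ to the front of the word if it is $0$, and to the end if it is $1$. In both cases exactly $D$ inversions disappear and none is created, so $\pi(\Phi(X))=\rho^{-D}\pi(X)$. Each of the two moves is injective, so a word has at most two preimages. Hence
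$$
\E\rho^{-D}=\sum_X\pi(\Phi(X))\leq2.
$$

An up step occurs between any two consecutive terms of a nondecreasing subsequence, so $L_X\leq m+1$. In its second half the walk goes from height $2D-m$ to height $0$ by unit steps, so $L_X\geq m+1-2D$. Thus $Y=m+1-L_X$ satisfies $0\leq Y\leq2D$, and
$$
\E e^{sY}\leq2,\qquad\text{where } s=\frac12\log\frac1\rho=\frac12\log\frac{1+(1-q)}{1-(1-q)}\geq1-q.
$$
It remains to check that $\Prob(|Y-\E Y|\geq r)\leq2e^{-sr}$. If $r\leq\E Y$, then $2e^{-sr}\geq1$ by Jensen's inequality. If $r>\E Y$, then $|Y-\E Y|\geq r$ forces $Y\geq r$, and Markov's inequality applies.
\end{proof}

The theorem also holds if $L_X$ is defined using the letters $X_i$ in place of the heights. The zeros of the first half followed by the ones of the second half give $n-2D\leq L_X\leq n$, and one takes $Y=n-L_X$. We do not treat the statements of \cite{NgWalters} about the height of the midpoint.

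\section{Remarks}
The proof of Theorem \ref{main} works for Haar measure on $O(n)$ or $U(n)$ as well: omit the sign change, and use complex Gaussian vectors in the unitary case. Integrating \eqref{gauss} gives
$$
\E\|F_A-F\|_\infty^2\leq\int_0^\infty\min(1,2ke^{-2ku})\,du=\frac{1+\log(2k)}{2k}.
$$
The expected distance is therefore $O(\sqrt{(\log k)/k})$, where \eqref{NW} gives $O((\log k)/\sqrt k)$. We do not claim that this rate is optimal.

The random rotation in \cite[Theorem 4.1]{NgWalters} is written $R_{ij}^\theta$, but the proof there works with Haar measure, and we have read the statement accordingly. For a single random rotation in a coordinate plane $(i,j)$, $i<j$, the bound \eqref{NW} is immediate. The upper left block keeps its spectrum unless $i\leq k<j$, in which case only its row and column $i$ change. So (b) gives $\|F_A-F\|_\infty\leq2/k$, and the event in \eqref{NW} is empty for $k\geq4$. For $k\leq3$, the event is empty if $r>1$, and the right side exceeds $1$ if $r\leq1$.

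\end{document}
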